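# On the number of negatives needed for contrastive learning to match the likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The InfoNCE loss, also known as sampled softmax, replaces the normalizing constant of a likelihood by a sum over $N$ negative samples. We determine exactly how well its excess risk controls the Kullback–Leibler divergence. We first show that, for every distribution and every model, the excess risk is a mixture of the curves $N\mapsto 1-(1-\alpha)^N$, with total mass equal to the divergence. We then find the optimal constant relating the excess risks for any two numbers of negatives, finite or infinite, under an upper bound on the density ratio. Finally, without any boundedness assumption, we show that a small excess risk forces a representation to be nearly sufficient once $\log N$ exceeds the typical pointwise mutual information. Below this threshold, the implication fails for every distribution.

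## 1 Introduction

This paper determines how much is lost when a likelihood is replaced by a *contrastive loss* with finitely many negatives. Such a loss asks a model to recognize one positive sample among $N$ negative ones. It is used to train classifiers with many labels, unnormalized conditional models (Ma and Collins, 2018), and encoders of images and text (van den Oord et al., 2018).

The two ends of the theory are understood. For every $N\ge1$, an *exact* minimizer of the population loss recovers the true density ratio. As $N\to\infty$, the excess risk of a fixed model tends to its Kullback–Leibler (KL) divergence from the truth. In practice, however, $N$ is finite and the minimization is approximate. One would like to know what an excess risk of $\varepsilon$ with $N$ negatives guarantees about the KL divergence, about a test with more negatives, or about the information kept by an encoder. To our knowledge, existing answers are asymptotic, contain an additive error that survives at $\varepsilon=0$, or require two-sided bounds on both the model and the truth.

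We answer these questions in two steps. In Section 3, we give an exact formula for the dependence of the excess risk on $N$. When density ratios are at most $B$, it yields
$$
\text{excess risk}\ \le\ \mathrm{KL}\ \le\ \frac{\text{excess risk}}{\gamma_N(B)},\qquad
\gamma_N(B)=1-\frac{B}{N+1}\Big(1-\big(1-\tfrac1B\big)^{N+1}\Big).
$$
This constant is optimal for all $N\ge1$ and $B>1$. It remains valid for unbounded models after a projection that does not depend on the truth. In Section 4, we deduce the optimal bound on the information discarded by an encoder. We then drop the bound $B$ and locate the number of negatives at which such guarantees begin to hold.

## 2 Related work

For latent class models, Saunshi et al. (2019), Nozawa and Sato (2021), Ash et al. (2022) and Bao et al. (2022) bound a supervised loss by the contrastive loss. They compare losses rather than excess risks, so their bounds need not vanish at the optimum. Ma and Collins (2018) prove consistency for every $N$, and asymptotic efficiency as $N\to\infty$ in parametric models. More recently, Li et al. (2026) prove a calibration inequality for the log-sum-exp population objective, and Whiteley (2026) studies the InfoNCE risk as $N$ grows.

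The closest results are those of Oko et al. (2025) and Lin and Mei (2025), who relate the excess risk to the sufficiency of an encoder. We use their notion of sufficiency. For finite $N$, their approach gives a factor $1+C/N$, where $C$ is polynomial in a two-sided bound on the true ratio and on the exponentiated score. Corollary 1 below removes three of these four bounds and gives the optimal factor. Theorem 4 removes the fourth.

The InfoNCE estimate of mutual information cannot exceed $\log(N+1)$ (see McAllester and Stratos, 2020). Ozair et al. (2019) argue, with experiments, that this leads to incomplete representations. Corollary 2 proves a two-sided form of this claim. It parallels the sample size threshold of Chatterjee and Diaconis (2018) for importance sampling.

The quadratic form in our proofs appears in two other fields. In matched case-control studies, it gives the classical efficiency $N/(N+1)=\gamma_N(1)$ under the null hypothesis (Ury, 1975). It is also the Dirichlet form of iterated sampling importance resampling. For that chain, Andrieu et al. (2018) prove a minorization with constant $N/(N+2B-1)$, and Laitinen and Vihola (2025) prove that the asymptotic variance is convex in $N$. Combined with Lemma 1, this minorization would give the case $M=\infty$ of Theorem 2 with a suboptimal constant.

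Passing from quadratic forms to KL divergences along a segment is a standard device for contraction coefficients (Choi et al., 1994). Our projection argument follows Csiszár (1975) and Topsøe (1979).

## 3 The contrastive excess risk controls the KL divergence

In this section the anchor is fixed. Our inequalities are linear, so they can be averaged over anchors, even if the law of the negatives depends on the anchor.

Let $q$ be the law of the negatives on a space $\mathcal Y$. A *score* is a measurable function $v:\mathcal Y\to[0,\infty)$, typically an exponentiated similarity. A *density* is a score with $\int v\,dq=1$. The positive sample has law $w\,dq$, where $w$ is a density. We call $v$ *admissible* for $w$ if $v>0$ almost everywhere on $\{w>0\}$.

**Contrastive loss and excess risk.** For independent $Y_0\sim w\,dq$ and $Y_1,\dots,Y_N\sim q$, define
$$
L_N(w,v)=\mathbb E\Big[-\log\frac{v(Y_0)}{\sum_{i=0}^N v(Y_i)}\Big],\qquad \Delta_N(w,v)=L_N(w,v)-L_N(w,w).
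$$
Both are $+\infty$ if $v$ is not admissible.

We write $\mathbb E_q$ for the expectation under which all of $Y_0,\dots,Y_N$ are independent with law $q$. We set $w_i=w(Y_i)$ and $W=\sum_{i=0}^N w_i$, and likewise for other functions. By symmetry, $0\le L_N(w,w)\le\log(N+1)$ and
$$
\Delta_N(w,v)=\frac{\mathbb E_q[D(w,v)]}{N+1},\qquad D(w,v)=\sum_{i=0}^N w_i\log\frac{w_i/W}{v_i/V}\ \ge 0, \tag{1}
$$
where terms with $w_i=0$ are zero.

**Likelihood.** Rescaling $v$ does not change $\Delta_N$. When $v$ is normalized to be a density, we set
$$
\Delta_\infty(w,v)=\int w\log\frac wv\,dq .
$$
This is the KL divergence, that is, the excess risk of the full softmax.

### 3.1 An exact formula for the effect of the negatives

For a density $u$ and a bounded function $g$, let
$$
Q_N(u,g)=\frac1{N+1}\,\mathbb E_q\Big[\frac1U\sum_{i<j}u_iu_j(g_i-g_j)^2\Big],\qquad Q_\infty(u,g)=\min_{c\in\mathbb R}\int u\,(g-c)^2dq,
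$$
where the bracket is zero if $U=0$. These are the Fisher informations of the contrastive problem and of the likelihood in the direction $g$. The first lemma reduces excess risks to these forms.

**Lemma 1.** *Let $w,v$ be densities, with $v$ admissible. For $\theta\in(0,1)$, let $u_\theta=(1-\theta)v+\theta w$ and $g_\theta=(w-v)/u_\theta$, with $0/0=0$. Then $g_\theta$ is bounded and, for $1\le N\le\infty$,*
$$
\Delta_N(w,v)=\int_0^1(1-\theta)\,Q_N(u_\theta,g_\theta)\,d\theta .
$$

The second lemma describes all the $Q_N$ through a single function.

**Lemma 2.** *For every density $u$ and bounded $g$, there is a continuous nonincreasing function $\Phi$ on $[0,1]$ with $\Phi(0)=Q_\infty(u,g)$ and $\Phi(1)=0$, such that*
$$
Q_N(u,g)=\int_0^1N(1-\alpha)^{N-1}\,\Phi(\alpha)\,d\alpha\qquad\text{for all finite }N\ge1 .
$$
*If $u\le B$, then $\Phi(\alpha)/(1-B\alpha)$ is nondecreasing on $[0,1/B)$.*

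These lemmas, like all our results, are proved in the appendix. They lead to the following formula.

**Theorem 1.** *Let $w,v$ be densities, with $v$ admissible. There is a nonnegative measure $\mu$ on $(0,1]$, of total mass $\Delta_\infty(w,v)\in[0,\infty]$, such that*
$$
\Delta_N(w,v)=\int\big(1-(1-\alpha)^N\big)\,\mu(d\alpha)\qquad\text{for all }N\ge1. \tag{2}
$$
*Conversely, for each $\alpha\in(0,1]$, there is a sequence of triples $(q,w,v)$ along which $\Delta_N/\Delta_\infty\to1-(1-\alpha)^N$ for all $N$.*

Formula (2) reads as a coupon collection. The KL divergence is split into pieces, and each negative reveals a piece of type $\alpha$ with probability $\alpha$. The excess risk is the expected amount revealed. By the converse, a linear inequality between finitely many excess risks holds universally if and only if it holds for each of these curves.

In particular, $\Delta_N$ increases to $\Delta_\infty$ and is concave in $N$. Taking $v\equiv1$ shows that the optimal InfoNCE estimate of mutual information is concave in $N$. Moreover, for finite $M\ge N$,
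$$
\Delta_N\le\Delta_M\le\frac MN\,\Delta_N , \tag{3}
$$
and letting $\alpha\to0$ shows that $M/N$ cannot be improved. Controlling $\Delta_\infty$ therefore requires the negatives to cover the positives in some way.

### 3.2 Optimal constants

For $B\ge1$, let $\gamma_\infty(B)=1$ and
$$
\gamma_N(B)=\int_0^1\Big(1-\big(1-\tfrac sB\big)^N\Big)ds=1-\frac{B}{N+1}\Big(1-\big(1-\tfrac1B\big)^{N+1}\Big). \tag{4}
$$
We check in the appendix that
$$
1+\frac BN\le\frac1{\gamma_N(B)}\le1+\frac{2B-1}N . \tag{5}
$$

**Theorem 2.** *Let $w,v\le B$ be densities and let $1\le N<M\le\infty$. Then*
$$
\Delta_N(w,v)\le\Delta_M(w,v)\le\frac{\gamma_M(B)}{\gamma_N(B)}\,\Delta_N(w,v).
$$
*For every $B>1$ and all such $N,M$, the constant is the smallest possible.*

For $M=\infty$ this is the inequality of the introduction. For finite $M$, it tends to (3) as $B\to\infty$. No lower bound on $w$ or $v$ is needed.

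The upper bound on $v$ cannot simply be dropped, because a model can put much of its mass on a set that neither positives nor negatives are likely to visit. The next result removes this assumption at no cost in the constant.

**Theorem 3.** *Let $v$ be any score, possibly unbounded or not integrable, and let $N$ be finite. The convex function $\Delta_N(\cdot,v)$ has a minimizer $\tilde v$ among densities bounded by $B$. For every density $w\le B$ and every $N<M\le\infty$,*
$$
\Delta_M(w,\tilde v)\le\frac{\gamma_M(B)}{\gamma_N(B)}\,\Delta_N(w,v).
$$
*For $B>1$, no rule that builds a density from $(q,v,B,N,M)$ achieves a smaller constant.*

For sampled softmax with $K$ labels and uniform negatives, every density is bounded by $K$. Theorem 2 then applies without any assumption. The exact constant in this discrete case is slightly better.

**Proposition 1.** *Let $q$ be uniform on $K\ge2$ labels. Then $\Delta_\infty(w,v)\le\Delta_N(w,v)/\gamma_N(K/2)$ for all densities $w,v$, and this constant is the smallest possible.*

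Thus $\Theta(K)$ uniform negatives are necessary and sufficient for sampled softmax to control the excess cross-entropy within a constant factor.

## 4 Information retained by a contrastive representation

We now let the anchor $X$ be random, and we draw negatives from the marginal law $q$ of the positive $Y$. This includes in-batch negatives with batch size $N+1$. All spaces are standard Borel. We assume that $Y$ given $X=x$ has a density $w_x=w(x,\cdot)$ with respect to $q$, so that $\log w(X,Y)$ is the pointwise mutual information.

**Representations.** A representation is a random variable $Z$ that is independent of $Y$ given $X$. It is the output of a possibly randomized encoder. The density of $Y$ given $Z$ is $\bar w_Z=\mathbb E[w_X\mid Z]$. The excess risk of $Z$ is
$$
\mathcal E_N(Z)=\inf_v\ \mathbb E\,\Delta_N\big(w_X,v(Z,\cdot)\big).
$$
It is at most the excess risk of any model built on $Z$, whatever its second encoder, similarity or temperature.

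**Sufficiency.** We measure what $Z$ discards by
$$
I(X;Y\mid Z)=\mathbb E\,\Delta_\infty(w_X,\bar w_Z)\qquad\text{and}\qquad\tau(Z)=\mathbb E\,\mathrm{TV}(w_X,\bar w_Z),
$$
where $\mathrm{TV}(w,v)=1-\int\min(w,v)\,dq$. Pinsker's inequality gives $\tau(Z)^2\le I(X;Y\mid Z)/2$.

The quantity $\tau(Z)$ bounds the downstream cost of using $Z$. Indeed, the Bayes risk for a loss in $[0,1]$ is 1-Lipschitz in total variation. So, for any label generated from $Y$, predicting from $Z$ instead of $X$ increases the Bayes risk by at most $\tau(Z)$.

**Corollary 1.** *If $w\le B$, then every representation satisfies*
$$
\mathcal E_N(Z)\le I(X;Y\mid Z)\le\frac{\mathcal E_N(Z)}{\gamma_N(B)} .
$$
*For every $B>1$ and $N\ge1$, the constant is the smallest possible.*

For example, suppose that $X$ and $Y$ are independent given a latent class $c\sim\rho$. Then
$$
w(x,y)=\sum_c\frac{\mathbb P(c\mid x)\,\mathbb P(c\mid y)}{\rho(c)}\le\frac1{\rho_{\min}} .
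$$
By (5), $N\ge2/\rho_{\min}$ negatives give a factor of at most $2$.

In general $w$ is unbounded, and its typical size matters more than its maximum. Both parts of the next theorem hold for every distribution as above. We write $h$ for the binary entropy.

**Theorem 4.** *(i) For every representation $Z$ and every $B\ge1$,*
$$
\tau(Z)\le4\,\mathbb P\big(w(X,Y)>B\big)+\sqrt{\Big(\frac12+\frac{2B}N\Big)\,\mathcal E_N(Z)} .
$$
*(ii) Let $J\ge1$ be an integer such that $\eta=\mathbb E\min\{1,NJ/w(X,Y)\}\le1/2$. Then some representation $Z$ satisfies*
$$
\mathcal E_N(Z)\le h(\eta)+\eta\log J\qquad\text{and}\qquad\tau(Z)\ge1-\frac1J-\eta .
$$

The encoder in (ii) is randomized. Together, the two parts give a threshold.

**Corollary 2.** *Consider a sequence of distributions and of numbers of negatives $N$.*

1. *If $w(X,Y)/N$ is bounded in probability, then $\mathcal E_N(Z)\to0$ implies $\tau(Z)\to0$.*
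2. *If $w(X,Y)/N\to\infty$ in probability, then there are representations with $\mathcal E_N(Z)\to0$ and $\tau(Z)\to1$.*

For instance, let $(X,Y)$ consist of $n$ independent copies of a pair with mutual information $I_0\in(0,\infty)$, and let $N=\lceil e^{nR}\rceil$. By the law of large numbers, the first case holds when $R>I_0$ and the second when $R<I_0$.

## 5 Numerical illustration

When $B\to\infty$ and $N/B\to\lambda$, the optimal factor $1/\gamma_N(B)$ tends to $\lambda/(\lambda-1+e^{-\lambda})$. The table evaluates this formula.

| $\lambda$ | 0.1 | 0.5 | 1 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|---|
| factor | 20.67 | 4.69 | 2.72 | 1.76 | 1.25 | 1.11 | 1.01 |

When $N$ is much smaller than $B$, doubling $N$ nearly halves the factor. Beyond $N=10B$, further negatives can reduce it by only about ten percent.

## 6 Conclusion

We have described how the contrastive excess risk depends on the number of negatives, and obtained the optimal constants that convert it into likelihood and sufficiency guarantees. These are population results, and any bound on the excess risk of a trained model can be inserted into them. The excess risk is measured against the best unrestricted score, so it includes approximation error. Our downstream statements concern the best predictor built on the representation, and linear probes would require further assumptions. Below the threshold of Corollary 2, the value of the loss cannot certify sufficiency, so a guarantee must also use the architecture or the training algorithm.

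## A Proofs for Section 3

**Proof of Lemma 1.** We have $-1/(1-\theta)\le g_\theta\le1/\theta$. Fix $Y_0,\dots,Y_N$ and discard the indices with $v_i=0$, for which $w_i=0$ almost surely. If no index remains, then $D$ and the bracket in $Q_N$ both vanish.

Otherwise, let $F(z)=\sum_iz_i\log\big(z_i/\sum_jz_j\big)$ and $f(\theta)=F\big((1-\theta)v+\theta w\big)$ on the remaining coordinates. Since $\partial_iF(v)=\log(v_i/V)$, we have
$$
D(w,v)=f(1)-f(0)-f'(0).
$$
The function $f$ is continuous on $[0,1]$ and smooth on $[0,1)$. Writing $u=u_\theta$ and $g=g_\theta$,
$$
f''(\theta)=\sum_iu_ig_i^2-\frac{(\sum_iu_ig_i)^2}U=\frac1U\sum_{i<j}u_iu_j(g_i-g_j)^2\ge0. \tag{6}
$$
Taylor's formula on $[0,b]$ and monotone convergence as $b\uparrow1$ give $D(w,v)=\int_0^1(1-\theta)f''(\theta)\,d\theta$. Equation (1) and Tonelli's theorem prove the claim for finite $N$.

The same argument applied to $z\log z$ gives
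$$
w\log\frac wv-w+v=\int_0^1(1-\theta)\,u_\theta g_\theta^2\,d\theta .
$$
Since $\int u_\theta g_\theta\,dq=0$, we have $\int u_\theta g_\theta^2\,dq=Q_\infty(u_\theta,g_\theta)$. Integrating against $q$ proves the case $N=\infty$. ∎

**Proof of Lemma 2.** For $t\ge0$, define
$$
a(t)=\int(1-e^{-tu})\,dq,\qquad\psi(t)=\min_{c\in\mathbb R}\int ue^{-tu}(g-c)^2\,dq .
$$
The derivative $a'(t)=\int ue^{-tu}dq$ is continuous and positive. So $a$ is an increasing bijection from $[0,\infty)$ onto $[0,a_\infty)$, where $a_\infty=q(u>0)$.

The function $\psi$ is nonincreasing. It equals $\int ue^{-tu}g^2dq-(\int ue^{-tu}g\,dq)^2/a'(t)$, so it is continuous. It is at most $\|g\|_\infty^2\,a'(t)$, so it tends to $0$ as $t\to\infty$. Set $\Phi=\psi\circ a^{-1}$ on $[0,a_\infty)$ and $\Phi=0$ on $[a_\infty,1]$. Then $\Phi$ is continuous and nonincreasing, with the stated values at $0$ and $1$.

Insert $1/U=\int_0^\infty e^{-tU}dt$ in the definition of $Q_N$. The $N(N+1)/2$ pairs contribute equally. Each of the $N-1$ indices outside a pair gives a factor $1-a(t)$. The pair itself gives
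$$
\mathbb E_q\big[u_0u_1e^{-t(u_0+u_1)}(g_0-g_1)^2\big]=2a'(t)\psi(t).
$$
Therefore
$$
Q_N(u,g)=\int_0^\infty N\big(1-a(t)\big)^{N-1}a'(t)\,\psi(t)\,dt,
$$
and the substitution $\alpha=a(t)$ proves the formula.

Now assume $u\le B$. Then $a_\infty\ge1/B$, because $\int u\,dq=1$. The nonnegative function
$$
e^{Bt}\psi(t)=\min_c\int ue^{t(B-u)}(g-c)^2dq
$$
is nondecreasing. On the other hand, using $\int u\,dq=1$ again,
$$
\frac d{dt}\Big[e^{Bt}\big(1-Ba(t)\big)\Big]=Be^{Bt}\big(1-a'(t)-Ba(t)\big)=-Be^{Bt}\int(B-u)(1-e^{-tu})\,dq\le0 .
$$
The quotient $\psi(t)/(1-Ba(t))$ is therefore nondecreasing as long as $a(t)<1/B$. ∎

**Proof of Theorem 1.** Let $\Phi_\theta$ be the function of Lemma 2 for $(u_\theta,g_\theta)$. The corresponding $a$ and $\psi$ are jointly continuous in $(\theta,t)$, and $a_\infty=q(v>0)$ does not depend on $\theta$. Hence $\Phi_\theta(\alpha)$ is measurable in $\theta$.

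Let $\mu_\theta$ be the measure on $(0,1]$ with $\mu_\theta((\alpha,1])=\Phi_\theta(\alpha)$. Its mass is $Q_\infty(u_\theta,g_\theta)$, and Tonelli's theorem gives
$$
Q_N(u_\theta,g_\theta)=\int\big(1-(1-\alpha)^N\big)\mu_\theta(d\alpha).
$$
By Lemma 1, the measure $\mu=\int_0^1(1-\theta)\mu_\theta\,d\theta$ satisfies (2) and has mass $\Delta_\infty$.

For the converse, take $\mathcal Y=\{0,1,2,3\}$ and
$$
q=\big((1-\alpha)(1-2\varepsilon),\ \alpha(1-2\varepsilon),\ \varepsilon,\ \varepsilon\big),\qquad w=(0,c,\varepsilon,0),\qquad v=(0,c,\tfrac\varepsilon2,\tfrac\varepsilon2),
$$
where $c=(1-\varepsilon^2)/(\alpha(1-2\varepsilon))$. Both $w$ and $v$ are densities, and $\Delta_\infty=\varepsilon^2\log2$. We fix $N$, let $\varepsilon\to0$, and evaluate (1) according to the number of samples in $\{2,3\}$.

- If there is none, then $D=0$.
- There are at least two with probability $O(\varepsilon^2)$. In this case $D\le\sum_i\big(w_i\log(w_i/v_i)-w_i+v_i\big)=O(\varepsilon)$.
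- If there is exactly one and no sample equals $1$, then $D=0$.
- If there is exactly one and some sample equals $1$, then $D=\varepsilon(\log2-\frac12)+O(\varepsilon^2)$ when that one is $2$, and $D=\frac\varepsilon2+O(\varepsilon^2)$ when it is $3$.

Summing gives $\Delta_N=\varepsilon^2\log2\,\big(1-(1-\alpha)^N\big)+O(\varepsilon^3)$. ∎

**Proof of (5).** Let $\xi\sim\mathrm{Bin}(N,1/B)$ and $\xi'\sim\mathrm{Bin}(N-1,1/B)$. Since $\mathbb E(1-s)^\xi=(1-s/B)^N$, integrating over $s\in[0,1]$ gives
$$
\gamma_N(B)=\mathbb E\frac\xi{1+\xi}=\frac NB\,\mathbb E\frac1{2+\xi'} .
$$
By Jensen's inequality, the first expression is at most $N/(N+B)$ and the second is at least $N/(N+2B-1)$. ∎

**Proof of Theorem 2.** If $v$ is not admissible, all terms are infinite. Otherwise, the left inequality follows from (2). For the right one, Lemma 1 shows that it suffices to prove $Q_M\le(\gamma_M/\gamma_N)Q_N$ whenever $u\le B$. We may assume that $M$ is finite, since $\Delta_M\uparrow\Delta_\infty$ and $\gamma_M\uparrow1$.

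Let $k_N(\alpha)=N(1-\alpha)^{N-1}$ and $\Phi_*(\alpha)=(1-B\alpha)_+$. Integration by parts gives $\int_0^1k_N\Phi_*=\gamma_N$. Hence the function
$$
G=\Phi-\frac{Q_N}{\gamma_N}\,\Phi_*
$$
satisfies $\int_0^1k_NG=0$. By Lemma 2, $\Phi/\Phi_*$ is nondecreasing on $[0,1/B)$. Also $G=\Phi\ge0$ on $[1/B,1]$. So there is an $\alpha_0$ such that $G\le0$ on $[0,\alpha_0)$ and $G\ge0$ on $(\alpha_0,1]$.

The function $r(\alpha)=\frac MN(1-\alpha)^{M-N}$ is nonincreasing, and $k_M=rk_N$. Therefore
$$
Q_M-\frac{\gamma_M}{\gamma_N}Q_N=\int_0^1k_MG=\int_0^1\big(r-r(\alpha_0)\big)\,k_NG\le0 .
$$

To prove optimality, let $B>1$, let $\varepsilon>0$ be small, and set $B'=B/(1+\varepsilon)$. On $\mathcal Y=\{-1,0,1\}$, take
$$
q(\pm1)=\frac1{2B'},\qquad v(y)=B'|y|,\qquad w^\pm(y)=B'|y|\,(1\pm\varepsilon y). \tag{7}
$$
These are densities bounded by $B$. By Lemma 1 and continuity, $2\varepsilon^{-2}\Delta_N(w^\pm,v)$ tends to $Q_N(u,g)$ as $\varepsilon\to0$, where $q(\pm1)=1/(2B)$, $u(y)=B|y|$ and $g(y)=y$.

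Here $Q_\infty=1$. For finite $N$, let $m\sim\mathrm{Bin}(N+1,1/B)$ count the nonzero samples. Their signs are independent and uniform, so (6) has conditional mean $B(m-1)_+$ given $m$. Thus
$$
Q_N(u,g)=\frac B{N+1}\Big(\frac{N+1}B-1+\big(1-\tfrac1B\big)^{N+1}\Big)=\gamma_N(B).
$$
It follows that $\Delta_M(w^\pm,v)/\Delta_N(w^\pm,v)\to\gamma_M(B)/\gamma_N(B)$. ∎

The remaining proofs use the following identity. If $\omega$ is a random density with mean $\bar\omega$, then for every score $v$ and finite $N$,
$$
\mathbb E\,\Delta_N(\omega,v)=\mathbb E\,\Delta_N(\omega,\bar\omega)+\Delta_N(\bar\omega,v). \tag{8}
$$
This holds because $L_N$ is linear in its first argument, while $L_N(\omega,\omega)$ and $L_N(\bar\omega,\bar\omega)$ are bounded. When $v$ is a density, monotone convergence extends (8) to $N=\infty$.

**Proof of Theorem 3.** The densities bounded by $B$ form a closed, bounded, convex subset of $L^2(q)$, which is therefore weakly compact. The function $\Delta_N(\cdot,v)$ is convex by (8). It is lower semicontinuous in norm, by (1) and Fatou's lemma along almost everywhere convergent subsequences. Hence it is weakly lower semicontinuous, and a minimizer $\tilde v$ exists.

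Let $w\le B$ be a density. We may assume $\Delta_N(w,v)<\infty$. For $\lambda\in(0,1)$, let $z_\lambda=\lambda w+(1-\lambda)\tilde v$. By (8) and the minimality of $\tilde v$,
$$
\lambda\Delta_N(w,v)+(1-\lambda)\Delta_N(\tilde v,v)\ge\lambda\Delta_N(w,z_\lambda)+\Delta_N(z_\lambda,v)\ge\lambda\Delta_N(w,z_\lambda)+\Delta_N(\tilde v,v).
$$
So $\Delta_N(w,z_\lambda)\le\Delta_N(w,v)$, and Theorem 2 gives
$$
\Delta_M(w,z_\lambda)\le\frac{\gamma_M}{\gamma_N}\,\Delta_N(w,v).
$$

Now let $\lambda\to0$. For $M=\infty$, the claim follows from Fatou's lemma applied to $w\log(w/z_\lambda)-w+z_\lambda\ge0$. In particular, $\tilde v$ is admissible for $w$. Then $D(w,z_\lambda)\to D(w,\tilde v)$ almost surely, and Fatou's lemma gives the claim for finite $M$.

For optimality, use example (7), in which $v=(w^++w^-)/2$. For any density $z$ that a rule produces, (8) and symmetry give
$$
\max_\pm\Delta_M(w^\pm,z)\ge\Delta_M(w^+,v)=\Delta_M(w^-,v).
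$$
The limit computed for Theorem 2 concludes the proof. ∎

**Proof of Proposition 1.** Consider the channel that inserts its input at a uniform position among $N$ independent samples from $q$. If the input has density $w$, the output has density $W/(N+1)$ with respect to $q^{\otimes(N+1)}$. By (1), for admissible $v$, the KL divergence between the outputs for $w$ and $v$ equals $\Delta_\infty-\Delta_N$.

We use the following theorem of Ordentlich and Polyanskiy (2022). For any channel, consider the supremum of the ratio of output to input KL divergence, over pairs of inputs with finite positive divergence. This supremum is unchanged if both inputs must be supported on a common set of two points.

We may therefore assume that $w$ and $v$ are supported on two labels. Suppose that $u_\theta\,dq$ gives them probabilities $\beta$ and $1-\beta$, and let $n_1,n_2$ count their occurrences among the $N+1$ samples. Then
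$$
Q_N(u_\theta,g_\theta)=Q_\infty(u_\theta,g_\theta)\cdot\frac K{N+1}\,\mathbb E_q\Big[\frac{n_1n_2}{\beta n_1+(1-\beta)n_2}\Big].
$$
The expectation is convex in $\beta$ and symmetric about $1/2$, so it is smallest at $\beta=1/2$. There it equals $\frac12\mathbb E_q(n_1+n_2-1)_+$, and the whole factor equals $\gamma_N(K/2)$. Lemma 1 gives the inequality.

For optimality, use example (7) with $B'=K/2$ fixed, the other $K-2$ labels playing the role of $0$, and let $\varepsilon\to0$. ∎

## B Proofs for Section 4

Applying (8) conditionally on $Z$ shows that the best score is $\bar w_Z$. Thus
$$
\mathcal E_N(Z)=\mathbb E\,\Delta_N(w_X,\bar w_Z). \tag{9}
$$
This is at most $\log(N+1)$, so $\bar w_Z$ is almost surely admissible for $w_X$.

**Proof of Corollary 1.** If $w\le B$, then $\bar w_Z\le B$. Both inequalities follow by averaging Theorem 2 with $M=\infty$ and using (9).

For optimality, let $B'=B/(1+\varepsilon)$ and let $q$ be uniform on $(\mathbb R/\mathbb Z)\times\{-1,1\}$. Let $X=(Z,\sigma)$ be uniform on the same space, and set
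$$
w\big((z,\sigma),(y,s)\big)=B'(1+\varepsilon\sigma s)\,\mathbf 1\{y\in[z,z+1/B')\}.
$$
Then $w\le B$ and $\mathbb E\,w_X=1$, so $q$ is the marginal law of $Y$. For every value of $X$, the pair $(w_X,\bar w_Z)$ has the same law under $q$ as the pair $(w^+,v)$ in (7). Hence $I(X;Y\mid Z)/\mathcal E_N(Z)\to1/\gamma_N(B)$ as $\varepsilon\to0$. ∎

**Proof of Theorem 4(i).** Fix densities $w,v$ with $v$ admissible, and define
$$
T=\{\max(w,v)\le2B\},\qquad m_w=\int_Tw\,dq,\qquad m_v=\int_Tv\,dq,\qquad m=\min(m_w,m_v).
$$
Outside $T$ we have $\max(w,v)\le2(\max(w,v)-B)$. Therefore
$$
1-m\le2\int(w-B)_+\,dq+2\int(v-B)_+\,dq. \tag{10}
$$

Suppose that $m>0$. The densities $w_T=w\mathbf 1_T/m_w$ and $v_T=v\mathbf 1_T/m_v$ are bounded by $2B/m$. Since $\min(w,v)\ge m\min(w_T,v_T)$,
$$
\mathrm{TV}(w,v)\le1-m+m\,\mathrm{TV}(w_T,v_T).
$$
Split the indices in (1) according to whether $Y_i\in T$. The chain rule for the KL divergence gives
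$$
D(w,v)\ge D(w\mathbf 1_T,v\mathbf 1_T)=m_wD(w_T,v_T).
$$
By (4), $\gamma_N(B)$ is a concave function of $1/B$ that vanishes at $0$, so $\gamma_N(2B/m)\ge m\,\gamma_N(2B)$. Theorem 2 and Pinsker's inequality now give
$$
\Delta_N(w,v)\ge m\,\gamma_N(2B/m)\,\Delta_\infty(w_T,v_T)\ge2\gamma_N(2B)\,\big(m\,\mathrm{TV}(w_T,v_T)\big)^2 .
$$
Using (5), we obtain
$$
\mathrm{TV}(w,v)\le1-m+\sqrt{\Big(\frac12+\frac{2B}N\Big)\Delta_N(w,v)},
$$
which also holds when $m=0$.

Apply this to $(w_X,\bar w_Z)$ and take expectations. Conditional Jensen's inequality gives
$$
\mathbb E\int(\bar w_Z-B)_+\,dq\le\mathbb E\int(w_X-B)_+\,dq\le\mathbb P\big(w(X,Y)>B\big).
$$
The claim follows from (9), (10) and the concavity of the square root. ∎

**Proof of Theorem 4(ii).** The representation hides the anchor among $J-1$ independent decoys, and the analysis uses the classical random coding and Fano arguments. Let $X_1,\dots,X_J$ be independent with the law of $X$, and let $S$ be independent and uniform on $\{1,\dots,J\}$. Set $X=X_S$ and $Z=(X_1,\dots,X_J)$, and draw $Y$ from $w_X\,dq$. Then $Z$ is a representation, and $\bar w_Z=\frac1J\sum_jw_{X_j}$.

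Given $(S,X,Y)$, each $w(X_j,Y)$ with $j\ne S$ has mean $1$. By Jensen's inequality,
$$
1-\tau(Z)=\mathbb E\min\Big\{1,\frac{\bar w_Z(Y)}{w(X,Y)}\Big\}\le\frac1J+\mathbb E\min\Big\{1,\frac1{w(X,Y)}\Big\}\le\frac1J+\eta .
$$

Next, insert $Y$ at a uniform position $\kappa$ among the $N$ negatives, and call the resulting list $C$. The posterior law of $\kappa$ is proportional to $\bar w_Z(C_i)$ given $(Z,C)$, and to $w_X(C_i)$ given $(Z,S,C)$. Hence (9) reads
$$
\mathcal E_N(Z)=H(\kappa\mid Z,C)-H(\kappa\mid Z,S,C)=I(\kappa;S\mid Z,C).
$$

Let $\hat\kappa$ be the first index maximizing $\bar w_Z(C_i)$, and let $E=\mathbf 1\{\hat\kappa\ne\kappa\}$. If $E=1$, then some negative $Y_i$ satisfies $\bar w_Z(Y_i)\ge\bar w_Z(Y)\ge w(X,Y)/J$. Given $(Z,S,Y)$, each $\bar w_Z(Y_i)$ has mean $1$. Markov's inequality and a union bound therefore give $\mathbb P(E=1)\le\eta$.

On $\{E=0\}$, the position $\kappa$ is determined by $(Z,C)$. On $\{E=1\}$, the conditional information is at most $\log J$, because $S$ takes $J$ values. Since $\eta\le1/2$,
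$$
I(\kappa;S\mid Z,C)\le H(E)+I(\kappa;S\mid Z,C,E)\le h(\eta)+\eta\log J. \qquad ∎
$$

**Proof of Corollary 2.** In the first case, apply Theorem 4(i) with $B=cN$, take the upper limit along the sequence, and then let $c\to\infty$. In the second case, $\eta\to0$ for each fixed $J$. We can therefore let $J\to\infty$ slowly enough that $\eta\log J\to0$, and apply Theorem 4(ii). ∎
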